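\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand\TT{\mathcal T}
\newcommand\DD{\mathcal D}
\newcommand\RR{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\EE{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\msc{m_{\mathrm{sc}}}
\newcommand\HS{\mathrm{HS}}
\newcommand\tp{\mathsf T}
\newcommand\av[1]{\langle #1\rangle}
\newcommand\step[1]{\par\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}

\title{Eigenvalues of biased random tournaments near the critical line}
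\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ordinary, non-Hermitian adjacency matrix of the random
tournament in which each arc points to its larger endpoint with
probability $p'$. Its eigenvalues lie in the half-plane
$\re\lambda\ge-\frac12$, and we determine their joint law next to the
boundary line. For fixed $\frac12<p'<1$, the rescaled eigenvalues converge
to the Fyodorov--Khoruzhenko determinantal process of resonances. This
holds at every point of the semicircle range except its center, and it
holds at the two endpoints. In the limiting process the mean distance from
the line is $\frac1{2\pi}\log\frac{p'}{1-p'}$ mean spacings. Our second
theorem treats $p'\to\frac12$, including the uniform random tournament. At
interior points other than the center, the imaginary parts converge to the
sine process and the distances from the line become independent
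exponential variables. Their mean is explicit. It is $1/(2n)$ without bias
and changes when the bias reaches order $n^{-1/2}$. The proofs combine a
local law for an unbounded mean, a comparison with unitary noise, and a
central limit theorem for eigenvector overlaps.
\end{abstract}

\section{Introduction}

Let $\TT(n,p')$ be the random tournament on $[n]$ in which, independently
for all $u<v$, the arc $u\to v$ is chosen with probability $p'$ and the arc
$v\to u$ otherwise. Let $T$ be its $0$--$1$ adjacency matrix, and let $J$ be
the all-ones matrix. Since $T+T^\tp=J-I$, every eigenvalue of $T$ satisfies
$\re\lambda\ge-\frac12$; see Brauer and Gentry~\cite{BG}. We call
$\re\lambda=-\frac12$ the \emph{critical line}. The matrix $T+\frac12I$ is
skew-symmetric up to a term of rank one, so most eigenvalues should be close
to this line. We ask how close they are, and what their joint law is.

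Mohar~\cite{Mohar} names this shift, and the resemblance to the zeros of the
zeta function, among his reasons for studying biased orientations. His
theorems concern a Hermitian adjacency matrix. They give the spectrum of its
mean, a global semicircle law and the extreme eigenvalues. For $T$ itself,
the closest work is by Sosoe and Smilansky~\cite{SS}, who treat
$p'=\frac12$. They obtain sine-kernel statistics for the skew-symmetric part
and show that bulk eigenvalues of $T$ lie within $O(n^{-1+\varepsilon})$ of
the line. We know of no earlier limit law for these distances, even without
bias.

We prove two main theorems. The first concerns a fixed bias. The distances
from the line are then comparable to the eigenvalue spacing, and the limit
is a two-dimensional determinantal process. Fyodorov and
Khoruzhenko~\cite{FK}, following~\cite{FS}, found this process for the
resonances of a chaotic quantum system with one open channel, modeled by a
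Gaussian matrix. The second theorem concerns a vanishing bias. Both exclude
a neighborhood of the real axis.

The reason for the first theorem is a balance between two large terms. After
normalization, the rank-one term $J$ has norm of order $\sqrt n$. Without
bias this is too strong a coupling to produce broad resonances. A fixed bias
adds a Hermitian mean whose norm is also of order $\sqrt n$, and which
screens the all-ones vector. What remains is a coupling of order one. It
does not depend on the position in the spectrum, and its reflection
amplitude is $(1-p')/p'$.

The proof follows the three-step scheme of Erd\H os, P\'ech\'e, Ram\'irez,
Schlein and Yau~\cite{EPRSY}. For the local law we use the cumulant method
of He, Knowles and Rosenthal~\cite{HKR}. Cipolloni, Erd\H os and
Henheik~\cite{CEH} prove an optimal local law, with errors of the same shape
as ours, for an arbitrary mean. Their hypothesis
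$|\EE W_{ij}^2|<\EE|W_{ij}|^2$ fails for tournaments, so we prove the
estimate we need. Gaussian eigenvector overlaps for Wigner matrices are due
to Bourgade and Yau~\cite{BY}; here we use a direct argument with random
phases and permutations. Random Herglotz functions as scaling limits appear
in Aizenman and Warzel~\cite{AW}. Related non-Hermitian perturbations are
studied in~\cite{DE,FI,Osman}.

\subsection*{Comments about the use of AI}

This paper was written by an AI system. Its proofs have not been refereed.

\section{The model, normalization, and limiting processes}

\subsection{The tournament and its skew-symmetric part}

Reversing all arcs transposes $T$, so we assume $p'\ge\frac12$. Put
\[
 \beta=2p'-1,\qquad s=\sqrt{n(1-\beta^2)},\qquad \gamma=\beta/s .
\]
Let $S_n$ be the skew-symmetric matrix with entries $1$ above the diagonal,
and write
\[
 H=\frac is\,(T-T^\tp)=W+A,\qquad A=\EE H=i\gamma S_n .
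\]
The entries of $W$ above the diagonal are independent, centered and purely
imaginary, with variance $1/n$. We have
\begin{equation}\label{eq:rankone}
 \frac is\,(2T+I)=H+\frac is\,J .
\end{equation}
The eigenvalues $\lambda_j$ of $T$ are closed under conjugation. The
eigenvalues of \eqref{eq:rankone} are therefore
\[
 z_j=\frac2s\Bigl(\im\lambda_j+i\bigl(\re\lambda_j+\tfrac12\bigr)\Bigr).
\]
In this coordinate the critical line is the real axis.

\subsection{The local scale}

Let $\msc(z)=(-z+\sqrt{z^2-4})/2$ be the Stieltjes transform of the
semicircle law, extended continuously from the upper half-plane $\CC_+$ to
$\RR$. For $E\in[-2,2]$, define
\begin{equation}\label{eq:scale}
 \varrho=\im\msc(E+i\gamma),\qquad \Delta=\frac1{n\varrho},\qquad
 \zeta_j=\frac{z_j-E}{\Delta}.
\end{equation}
The order of $\varrho$ is $(2-|E|+\gamma)^{1/2}$. The mean spacing near $E$
will turn out to be $\pi\Delta$.

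\subsection{The limiting processes}

A point process is \emph{determinantal} with kernel $K$ if its correlation
functions are $\det[K(x_a,x_b)]$. Convergence of point processes means
convergence in distribution in the vague topology. The \emph{sine process}
$(x_j)$ has kernel $K_{\sin}(x,y)=\sin(x-y)/(\pi(x-y))$ and density $1/\pi$.
We attach to its points independent exponential variables $\xi_j$ of mean one.

For $0<\beta<1$, let $\Pi_\beta$ be the determinantal process on $\CC_+$
with kernel
\begin{equation}\label{eq:kernel}
 K_\beta(\zeta,\zeta')=\frac1\pi\int_{g-1}^{g+1}
   u\,e^{iu(\zeta-\overline{\zeta'})}\,du,\qquad g=\frac{1+\beta^2}{2\beta},
\end{equation}
with respect to area. It has $1/\pi$ points per unit horizontal length. The
height $Y_\beta$ of a typical point is exponential with rate $2u$, where $u$
is uniform on $[g-1,g+1]$. In particular,
\begin{equation}\label{eq:meanheight}
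 \EE Y_\beta=\frac14\log\frac{g+1}{g-1}=\frac12\log\frac{p'}{1-p'}.
\end{equation}

\section{Our main theorems}

In both theorems $\delta_0>0$ is fixed and $E$ may depend on $n$.

\begin{theorem}[Fixed bias]\label{thm:fixed}
Let $p'\in(\frac12,1)$ be fixed and let $\delta_0\le|E|\le2$. Then the
points $\zeta_j$ converge, as a point process on $\CC$, to $\Pi_\beta$.
\end{theorem}

The endpoints $E=\pm2$ are allowed, so the local law of the eigenvalues does
not change at the edge of the semicircle. Only the scale changes. In the
$\lambda$-plane, both the spacing and the distance from the line have order
$n^{-1/2}$ in the bulk and $n^{-1/4}$ at the edge.

\begin{theorem}[Vanishing bias]\label{thm:small}
Let $\frac12\le p'=p'_n\to\frac12$. Suppose that $\delta_0\le|E|\le2$ and
$n\varrho^3\ge n^{\delta_0}$. Put $\omega=E+\msc(E+i\gamma)$ and
$q=(\omega-i\gamma)/(\omega+i\gamma)$, and let
\[
 d_n=\frac{\gamma}{2\varrho}\,\re\frac{1+q^n}{1-q^n}\quad\text{if }\gamma>0,
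 \qquad d_n=\frac1{2n}\quad\text{if }\gamma=0 .
\]
Then the pairs $\bigl(\re\zeta_j,\ (\re\lambda_j+\frac12)/d_n\bigr)$
converge, as a point process on $\RR\times[0,\infty)$, to the marked sine
process $(x_j,\xi_j)$.
\end{theorem}

The condition on $\varrho$ holds, with a suitable $\delta_0$, whenever $E$
stays away from $\pm2$. It also holds at $E=\pm2$ if
$\beta\ge n^{-1/6+\varepsilon}$ for a fixed $\varepsilon>0$.

\section{Ingredients of the proofs}

We write $X\lesssim Y$ for $|X|\le CY$, and $X\asymp Y$ for a two-sided
bound. An event has \emph{high probability} if it fails with probability
$O(n^{-D})$ for every $D$. The relation $X\prec Y$ means that, for every
$\varepsilon>0$, we have $|X|\le n^\varepsilon Y$ with high probability,
uniformly in deterministic parameters. The letter $c$ denotes a small
positive constant. For a matrix $B$, let $\av B=n^{-1}\Tr B$ and
$B_{vw}=v^*Bw$. The all-ones vector is $\one$. Throughout,
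$\gamma\lesssim n^{-1/2}$.

\subsection{The resolvent of the mean}

By \cite[Lemma~1]{Mohar} and its proof, $A$ has eigenvalues
$a_k=\gamma\cot\frac{(2k-1)\pi}{2n}$, with orthonormal eigenvectors $u_k$
whose entries have modulus $n^{-1/2}$.

\begin{lemma}\label{lem:mean}
Let $\omega\in\CC_+$, $M=(A-\omega)^{-1}$ and
$q=(\omega-i\gamma)/(\omega+i\gamma)$. Then
\begin{equation}\label{eq:exact}
 \Bigl|\av M+\frac1{\omega+i\gamma}\Bigr|\le\frac1{n\im\omega},\qquad
 M_{\one\one}=\frac i\gamma\,\frac{1-q^n}{1+q^n},
\end{equation}
where the last expression is $-n/\omega$ if $\gamma=0$. Suppose also that
$|\omega|\asymp1$, $\im\omega\asymp\rho$, $\gamma\lesssim\rho^2$ and
$n\rho^3\ge1$. Then
\begin{gather}
 \|M\|\lesssim\rho^{-1},\qquad \|Me_j\|\lesssim1,\qquad
 \av{|A||M|^2}\lesssim\rho\log n,\label{eq:Mbounds}\\
 \|M\one\|_\infty+\|M^*\one\|_\infty\lesssim\rho\|M\one\|,\qquad
 |M_{\one\one}|\lesssim\|M\one\|^2 .\label{eq:onebounds}
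\end{gather}
\end{lemma}

\begin{proof}
The case $\gamma=0$ is immediate, so let $\gamma>0$. The $a_k$ are the roots
of $(\omega+i\gamma)^n+(\omega-i\gamma)^n$. Logarithmic differentiation gives
\[
 \av M=-\frac1{\omega+i\gamma}\,\frac{1+q^{n-1}}{1+q^n}.
\]
The first claim follows from $1-|q|^n\ge n|q|^{n-1}(1-|q|)$ together with
\[
 |1-q|=\frac{2\gamma}{|\omega+i\gamma|},\qquad
 1-|q|^2=\frac{4\gamma\im\omega}{|\omega+i\gamma|^2}.
\]
Subtracting consecutive rows of $(A-\omega)x=\one$ gives $x_{u+1}=qx_u$. The
first row gives $x_1=-2/((\omega+i\gamma)(1+q^n))$. Summing the coordinates
proves the formula for $M_{\one\one}$.

The entries of the $u_k$ have constant modulus, so
$\|Me_j\|^2=\av{|M|^2}=\im\av M/\im\omega\lesssim1$. The numbers $1/a_k$ are
separated by at least $\pi/(n\gamma)$. Hence
\[
 \Tr|AM|=|\omega|^{-1}\sum_{a_k\ne0}|\omega^{-1}-a_k^{-1}|^{-1}
 \lesssim\rho^{-1}+n\gamma\log n\lesssim n\rho^2\log n,
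\]
which gives the last bound in \eqref{eq:Mbounds}.

The vectors $M\one$ and $M^*\one$ are geometric, with ratios $q$ and
$1/\bar q$. As $1-|q|\asymp\gamma\rho$, their squared entries are
$O(n^{-1}+\gamma\rho)\|M\one\|^2$. Finally,
\[
 \frac{|M_{\one\one}|}{\im M_{\one\one}}=\frac{|1-q^n||1+q^n|}{1-|q|^{2n}}
 \lesssim\frac{\min(1,n\gamma)}{\min(1,n\gamma\rho)}\lesssim\frac1\rho,
\]
and $\im M_{\one\one}=\im\omega\,\|M\one\|^2$.
\end{proof}

\subsection{A local law up to the edge}

For $z=x+i\eta$, put
\begin{gather*}
 m_*(z)=\msc(z+i\gamma),\qquad \omega_*(z)=z+m_*(z),\qquad
 M(z)=(A-\omega_*(z))^{-1},\\
 \rho(z)=\bigl(\bigl||x|-2\bigr|+\gamma+\eta\bigr)^{1/2}.
\end{gather*}
Fix $L,\tau>0$ and let
\[
 \DD=\{z:\ |x|\le2+L(\gamma+\eta),\quad 0<\eta\le1,\quad n\eta\rho\ge n^\tau\}.
\]
The formula for $\msc$ shows that, on $\DD$,
\[
 \im m_*\asymp\im\omega_*\asymp\rho,\qquad |\omega_*|\asymp1,\qquad
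 |z+2m_*|\lesssim\rho,\qquad |m_*'|\lesssim\rho^{-1}.
\]
Also $n\rho^3\ge n^\tau$, so all of Lemma~\ref{lem:mean} applies to $M(z)$.

\begin{lemma}\label{lem:local}
Let $W$ be any Hermitian matrix with independent centered entries on and
above the diagonal. Assume $\EE|W_{ij}|^2=1/n$ for $i\ne j$, and
$\EE|\sqrt nW_{ij}|^k\le C_k$ for all $i,j,k$. Put $G=(W+A-z)^{-1}$ and
$m=\av G$. There is $c>0$ such that, for $z\in\DD$ and deterministic $v,w$,
\[
 m-m_*\prec n^{-c}\rho,\qquad (G-M)_{vw}\prec n^{-c}\rho\,\|Mv\|\|Mw\|.
\]
\end{lemma}

By Lipschitz continuity, these bounds hold simultaneously for all $z\in\DD$.

\begin{proof}
We lower $\eta$ from $1$ by factors of at most $\Lambda=n^\delta$, where
$\delta$ is small compared with $\tau$. There are boundedly many stages.
Write $\omega=z+m$.

\step{Step 1: Preliminary bounds.}
Let $z_1=x+i\eta_1$ with $\eta_1\ge\eta$. The resolvent identity and
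$\|G(z)v\|\le(\eta_1/\eta)\|G(z_1)v\|$ give
\begin{equation}\label{eq:descent}
 |(G(z)-G(z_1))_{vw}|\le\frac{\eta_1}\eta
 \bigl(\im G_{vv}(z_1)\im G_{ww}(z_1)\bigr)^{1/2}.
\end{equation}
Suppose that the lemma holds at $\eta_1=\min(1,\Lambda\eta)$. We have
$|\omega_*(z)-\omega_*(z_1)|\lesssim\rho(z_1)\le\Lambda\rho(z)$, and hence
$\|M(z_1)v\|\lesssim\|M(z)v\|$. Also $\im\omega/\eta$ decreases in $\eta$.
Therefore
\begin{equation}\label{eq:apriori}
 (G-M)_{vw}\prec\Lambda^2\rho\|Mv\|\|Mw\|,\qquad \rho/\im\omega\prec\Lambda .
\end{equation}
At $\eta=1$ these bounds need no hypothesis. Indeed, $\im\omega\ge1$ there,
and $G-M=-MVM+MVGVM$ with $V=W+m_*$ and $\|V\|\prec1$. So it suffices to
deduce the lemma from \eqref{eq:apriori}.

Write $X\preceq Y$ for $X\prec\Lambda^CY$. Here $C$ is absolute, except that
an expression with $r$ derivatives may carry $\Lambda^{C(r+1)}$. Put
$\theta=n^{-\tau/2}$ and $\Psi=(\rho/(n\eta))^{1/2}$, so that
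\[
 n^{-1/2}\le\Psi\le\theta\rho,\qquad n^{-1/2}\le\theta\rho^{3/2}.
\]
Call a deterministic vector $w$ \emph{admissible} if $\|Mw\|\lesssim1$. The
coordinate vectors are admissible, and so is $\rho b$ if $\|b\|\lesssim1$.
For such $w$ and $b$, the bounds \eqref{eq:apriori} and \eqref{eq:exact} give
\begin{equation}\label{eq:basic}
 |G_{bw}|+|G_{wb}|\preceq1,\qquad
 \|Gw\|^2=\|G^*w\|^2=\frac{\im G_{ww}}\eta\preceq n\Psi^2,\qquad
 m-m_*\preceq\rho .
\end{equation}

\step{Step 2: The cumulant expansion.}
We shall bound two linear functions $Z$ of the matrix
\begin{equation}\label{eq:D}
 D=(W+m)G=I-(A-\omega)G=I-M^{-1}G+(m-m_*)G .
\end{equation}
Let $\partial_{ij}$ be the derivative in the $ij$-entry, so that
$\partial_{ij}G=-Ge_ie_j^*G$. The cumulant formula
\cite[Lemma~2.4 and Appendix~B]{HKR} expands $\EE W_{ij}\phi$ as a sum of
terms $\EE\mathcal L_r\phi$, $r\ge1$. Here $\mathcal L_r$ is a homogeneous
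operator of order $r$ in $\partial_{ij},\partial_{ji}$ with coefficients
$O(n^{-(r+1)/2})$. For $i\ne j$ we have
$\mathcal L_1=(\partial_{ji}+\sigma_{ij}\partial_{ij})/n$ with
$|\sigma_{ij}|\le1$. The remainder involves derivatives at matrices in which
one entry is changed by an amount $\prec n^{-1/2}$. By the resolvent
identity, the bounds on entries of $G$ survive this change. The remainder is
thus below any prescribed power of $n$ if we expand far enough.

Apply the formula to the first factor in
$\EE|Z|^{2p}=\EE(Z\cdot Z^{p-1}\bar Z^p)$. A term has \emph{type} $(r,k)$ if
it has $r$ derivatives and exactly $k$ of the other $2p-1$ factors are
differentiated. We omit the undifferentiated factors from the notation. If
each term of type $(r,k)$ is $\prec Y^{k+1}$ for a deterministic $Y$, then
the inequalities of H\"older and Markov give $Z\prec Y$.

Every derivative of $m$ is a sum of terms with one factor $(G^2)_{ab}/n$,
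where $a,b\in\{i,j\}$. By \eqref{eq:basic}, it is $\preceq\Psi^2$.

\step{Step 3: If $\|b\|=1$ and $w$ is admissible, then $Z=D_{bw}\preceq\Psi$.}
The vectors $v=(M^*)^{-1}b$ and $v'=\rho b$ are admissible, and
\[
 Z=\sum_{i,j}\bar b_iW_{ij}G_{jw}+mG_{bw}
  =b^*w-G_{vw}+\rho^{-1}(m-m_*)G_{v'w}.
\]
Let $\alpha_i=\Psi+|G_{vi}|+|G_{v'i}|+|G_{iw}|$. Then $\alpha_i\preceq1$ and
$\sum_i\alpha_i^2\preceq n\Psi^2$. The second formula for $Z$ shows that its
first derivatives are $\preceq\alpha_i\alpha_j$ and its higher derivatives
are $\preceq(\alpha_i+\alpha_j)^2$.

In type $(1,0)$, the operator $\partial_{ji}$ produces $-mG_{bw}$, which
cancels. In the $\sigma$-term, summing over $i$ replaces $e_i$ by a
deterministic vector $b'$ of bounded norm, which depends on $j$. This leaves
$n^{-1}\sum_j|G_{jb'}||G_{jw}|\preceq\Psi$. The corrections from $i=j$ are
$\preceq n^{-1}\sum_i|b_i|\alpha_i\preceq\Psi$.

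In type $(1,1)$ we again sum over $i$ first. The derivative of $Z$ then
gives products such as $G_{vb'}G_{jw}$ and $G_{vj}G_{b'w}$, which are
$\preceq\alpha_j$. It also gives a term bounded by
$|G_{bw}|\,\|Gb'\|\|Ge_j\|/n\preceq\Psi^2/\rho\le\alpha_j$. The total is
$\preceq n^{-1}\sum_j\alpha_j^2\preceq\Psi^2$.

For $r\ge2$, the differentiated product, including $G_{jw}$, is
\[
 \preceq\alpha_i\alpha_j^2\ \ (k=r),\qquad
 \preceq\alpha_j(\alpha_i+\alpha_j)\ \ (k=r-1),\qquad
 \preceq\alpha_i+\alpha_j\ \ (k\le r-2).
\]
Summing against $|b_i|$ by Cauchy--Schwarz gives $n^{3/2}\Psi^3$,
$n^{3/2}\Psi^2$ and $n^{3/2}\Psi$, respectively. After multiplication by
$n^{-(r+1)/2}$, each is at most $\Psi^{k+1}n^{-(r-k-2)_+/2}$. The last
factor absorbs the powers of $\Lambda$ in excess of $\Lambda^{3C(k+1)}$.
This proves the claim.

\step{Step 4: We have $Z=\av D\preceq\theta^{1/3}\rho^2$.}
Now
\[
 Z=n^{-1}\sum_{i,j}W_{ij}G_{ji}+m^2=1+zm+m^2-\av{AG}.
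\]
Let $M_k=(a_k-\omega_*)^{-1}$. By \eqref{eq:apriori},
$|G_{u_kj}|+|G_{ju_k}|\preceq\rho|M_k|$. Hence
$(GAG)_{ab}/n\preceq\rho^2\av{|A||M|^2}\preceq\rho^3$. Since
$z+2m\preceq\rho$, every derivative of $Z$ is $\preceq\rho^3$.

In type $(1,0)$ the term $m^2$ cancels, leaving $\preceq\Psi^2$. Type
$(1,1)$ is $\preceq\rho^3n^{-2}\sum_{i,j}|G_{ji}|\preceq\rho^3\Psi$. For
$r\ge2$ the bound is
\[
 n^{-(r-1)/2}\rho^{3k}\le\theta^{r-1}\rho^{3(r-1)/2+3k}.
\]
Type $(2,0)$ has an extra factor $\Psi$, because every term in a second
derivative of $G_{ji}$ contains $G_{ij}$ or $G_{ji}$. In all cases we obtain
$O(\theta^{(r+1)/3}\rho^{2(k+1)})$. As $k\le r$ and
$\Lambda^C\theta^{1/3}\le1$, the claim follows.

\step{Step 5: Solve the equation for $m$.}
Let $M_\omega=(A-\omega)^{-1}=(AM_\omega-I)/\omega$. By \eqref{eq:D},
\[
 m=\av{M_\omega}-\omega^{-1}\bigl(\av{AM_\omega D}-\av D\bigr).
\]
Since $\omega-\omega_*\preceq\rho\preceq\im\omega$, we have
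$|a_k-\omega|^{-1}\preceq|M_k|$ and $|\omega|^{-1}\preceq1$. Step~3 gives
$D_{u_ku_k}\preceq\Psi|M_k|$, and so $\av{AM_\omega D}\preceq\Psi\rho$. With
Step~4 and \eqref{eq:exact}, this yields
\[
 (m-m_*)(m-1/m_*)=m^2+(z+i\gamma)m+1\preceq\theta^{1/3}\rho^2 .
\]
The second factor has imaginary part $\gtrsim\rho$. Thus
$m-m_*\preceq\theta^{1/3}\rho$. Finally, $G-M=-MD+(m-m_*)MG$. Step~3 and
\eqref{eq:basic}, with $b$ proportional to $M^*v$, give
$(G-M)_{vw}\preceq\theta^{1/3}\rho\|Mv\|\|Mw\|$. For small $\delta$ the
lemma follows with $c=\tau/12$.
\end{proof}

\subsection{The limiting function and its level sets}

Consider any determinantal process $(x_j)$ whose kernel differs from
$K_{\sin}$ by at most $e\le1$ on the support of a function $h$. Give it
independent exponential marks. The first two correlation functions and
$\int K_{\sin}(x,y)^2dy=1/\pi$ show that
\begin{equation}\label{eq:variance}
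 \EE\Bigl|\sum_j\xi_jh(x_j)-\frac1\pi\int h\Bigr|^2
 \lesssim\|h\|_2^2+e^2\|h\|_1^2 .
\end{equation}
For the sine process we may therefore define
\[
 F(\zeta)=\lim_{L\to\infty}\sum_{|x_j|\le L}\frac{\xi_j}{x_j-\zeta},\qquad
 N(\zeta)=\sum_j\im\frac1{x_j-\zeta}.
\]
The limit at $\zeta=i$ exists in $L^2$, and the series for $F(\zeta)-F(i)$
converges absolutely. Thus $F$ is meromorphic on $\CC$, and $\im F(\zeta)$
has the sign of $\im\zeta$.

Holomorphic maps $\CC_+\to\CC_+$ that are bounded at one point form a normal
family. For random maps of this kind, convergence of finite-dimensional
distributions therefore implies convergence in law for the locally uniform
topology. The same holds for positive harmonic functions.

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item If $\mathcal R$ is a M\"obius automorphism of $\CC_+$ fixing $i$, then
$\mathcal R\circ F$ has the law of $F$.
\item For $0<\beta<1$, the solutions of $F(\zeta)=i\beta$ form the process
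$\Pi_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be a Haar unitary matrix of order $n$, with eigenvalues
$e^{2ix_j/n}$, $|x_j|\le\pi n/2$. The squared first coordinates of its
eigenvectors have the law of $\xi_j/\sum_l\xi_l$, independently of the
$x_j$. For $z=e^{2i\zeta/n}$, put
\[
 \widetilde F_n(\zeta)=i\bigl((V+z)(V-z)^{-1}\bigr)_{11}
 =\sum_j\frac{\xi_j}{\sum_l\xi_l}\cot\frac{x_j-\zeta}n .
\]
The $x_j$ have a projection kernel of density $1/\pi$ which converges to
$K_{\sin}$. For such a kernel, \eqref{eq:variance} holds with $e=0$. Hence
the terms with $|x_j|>L$ contribute $O(L^{-1/2})$ in probability, and
$\widetilde F_n\to F$ in law on $\CC_+$.

Let $\Sigma_n=(\widetilde F_n-i)/(\widetilde F_n+i)$ and
$V_\alpha=V\diag(\alpha,1,\ldots,1)$. The rank-one determinant formula gives
\begin{equation}\label{eq:schur}
 \det(V_\alpha-z)=\det(V-z)\,\frac{\alpha-\Sigma_n}{1-\Sigma_n}.
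\end{equation}
Replacing $V$ by $V_{e^{i\phi}}$ therefore multiplies $\Sigma_n$ by
$e^{-i\phi}$. It does not change the law of $V$, so (i) follows.

For (ii), let $a=(1-\beta)/(1+\beta)$. The equation $F=i\beta$ reads
$(F-i)/(F+i)=-a$, and by (i) we may replace $-a$ by $a$. \.Zyczkowski and
Sommers~\cite{ZS} show that the eigenvalues of the $n\times n$ corner of a
Haar unitary matrix of order $n+1$ have density proportional to
$\prod_{j<k}|z_j-z_k|^2$ on the unit disk. By unitary invariance, they have
the law of the eigenvalues of $V_\alpha$, where $\alpha^2$ is independent of
$V$ and is $\mathrm{Beta}(1,n)$.

Weight this law by $|\det V_\alpha|^{2\mu-2}=\alpha^{2\mu-2}$, where
$\mu=n(g-1)/2$. Then $\alpha^2$ becomes $\mathrm{Beta}(\mu,n)$, so
$\alpha^2\to(g-1)/(g+1)=a^2$ in probability. The eigenvalues become
determinantal with kernel
\[
 \frac1\pi\,|zz'|^{\mu-1}\sum_{k=0}^{n-1}(k+\mu)(z\overline{z'})^k .
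\]
In the coordinate $\zeta$, this is a Riemann sum converging to
$e^{-i(g-1)\re(\zeta-\zeta')}K_\beta(\zeta,\zeta')$. The phase cancels in
determinants. On the other hand, by \eqref{eq:schur} and Hurwitz's theorem,
the eigenvalues converge to the solutions of $(F-i)/(F+i)=a$.
\end{proof}

\subsection{Adding unitary noise}\label{sec:compare}

We return to the tournament. Decreasing $\delta_0$ if necessary, the
hypotheses of either theorem imply
\begin{equation}\label{eq:standing}
 \beta\le1-\delta_0,\qquad \delta_0\le|E|\le2,\qquad
 n\varrho^3\ge n^{\delta_0},\qquad \delta_0\le\tfrac1{10}.
\end{equation}
In this subsection and the next, $m_*$, $\omega_*$ and $M$ without an
argument denote their values at the real point $E$. Put
$v=\one/\|M\one\|$. Then $\|Mv\|=1$ and $\im M_{vv}=\varrho$.

Suppose that $|\re z-E|\le o(\varrho^2)+L\im z$ and $n^\tau\Delta\le\im z\le1$.
Then $z\in\DD$, after adjusting constants, and
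$\rho(z)\asymp\varrho+\sqrt{\im z}$. If $|z-E|\le n^{-\tau}\varrho^2$, then
also $\omega_*(z)=\omega_*+O(n^{-\tau}\varrho)$. So, for such $z$ with
$\im z\ge n^\tau\Delta$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:near}
 m(z)-m_*\prec n^{-c}\varrho,\qquad
 (G(z)-M)_{ww'}\prec n^{-c}\varrho\,\|Mw\|\|Mw'\| .
\end{equation}

Let $U$ be an independent Gaussian unitary matrix with $\EE|U_{ij}|^2=1/n$.
Define
\[
 \varepsilon=\delta_0/2,\qquad t=\frac{n^\varepsilon}{n\varrho^2},\qquad
 H_u=\sqrt{1-u}\,W+\sqrt u\,U+A\quad(0\le u\le t).
\]
Thus $t\le n^{-\varepsilon}\varrho$ and $t\le n^{\varepsilon-1/3}$.
Lemma~\ref{lem:local} applies to every $H_u$. Let $E+\Delta x_j$ be the
eigenvalues of $H_u$, let $\psi_j$ be its eigenvectors, and put
$w_j=n|\psi_j^*v|^2$. We study
\begin{align*}
 F_n(\zeta)&=\frac{G_{vv}(E+\Delta\zeta)-\re M_{vv}}\varrho
  =\sum_j\frac{w_j}{x_j-\zeta}-\frac{\re M_{vv}}\varrho,\\
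 N_n(\zeta)&=\frac{\im m(E+\Delta\zeta)}\varrho=\sum_j\im\frac1{x_j-\zeta}.
\end{align*}

\begin{lemma}\label{lem:compare}
Assume \eqref{eq:standing}. Let $\Phi$ be a bounded smooth function, with
bounded derivatives, of the values of $F_n$ and $N_n$ at finitely many fixed
points of $\CC_+$. Then $\EE\Phi(H_t)-\EE\Phi(H_0)\to0$.
\end{lemma}

\begin{proof}
The arguments of $\Phi$ are affine functions of quantities $\Tr RG(z)$,
where $R=vv^*/\varrho$ or $R=\Delta I$, and where $|z-E|\lesssim\Delta$ and
$|\im z|\asymp\Delta$. Combine \eqref{eq:descent} and \eqref{eq:near} with
$\tau$ arbitrarily small. Using \eqref{eq:onebounds}, we get
\[
 G_{ij}\prec1,\qquad G_{vv}\prec1,\qquad
 |G_{vi}|+|G_{iv}|+|\im G_{ii}|+|\im G_{vv}|\prec\varrho .
\]
Consequently $(GRG)_{ij}\prec\varrho$ and
$\|R^{1/2}G\|_\HS^2\prec\Delta^{-1}$. Every derivative of $\Phi$ of positive
order is therefore $\prec\varrho$.

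Differentiate in $u$ and expand to third order. The terms
$\partial_{ij}\partial_{ji}$, $i\ne j$, from $W$ and $U$ cancel. Since
$\EE W_{ij}^2=-1/n$ for $i\ne j$, we obtain
\begin{equation}\label{eq:flow}
 \frac d{du}\EE\Phi-\frac1{2n}\sum_{i,j}\EE\,\partial_{ij}^2\Phi
 \prec\sqrt n\,\varrho .
\end{equation}
The sum over $i,j$ is a bounded combination of the traces
\[
 \Tr\bigl(RGG'^{\tp}R'G'^{\tp}G\bigr)\quad\text{and}\quad\Tr\bigl(RGG^\tp G\bigr),
\]
where $G=G(z)$ and $G'=G(z')$. Here we use the skew symmetry of the
tournament. It gives $H_u+H_u^\tp=\sqrt u\,(U+U^\tp)$, and hence
\begin{equation}\label{eq:skew}
 (z+z')\,GG'^{\tp}=\sqrt u\,G(U+U^\tp)G'^{\tp}-G-G'^{\tp}.
\end{equation}
We have $|z+z'|\gtrsim1$, since $|E|\ge\delta_0$, and $\|U\|\prec1$. The
matrices $R,R'$ are real and symmetric, and
$\|R^{1/2}GR'^{1/2}\|_\HS\prec\varrho^{-1}\le\sqrt t/\Delta$. Thus
\eqref{eq:skew} gives
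\[
 \|R^{1/2}GG'^{\tp}R'^{1/2}\|_\HS\prec\sqrt t/\Delta .
\]
Since $\|R'^{1/2}G'^{\tp}GR^{1/2}\|_\HS\prec\Delta^{-1}$, the first trace is
$\prec\sqrt t\,\Delta^{-2}$. By \eqref{eq:skew} and
$\|G\|\lesssim\Delta^{-1}$, the second is
$\prec\sqrt t\,\Delta^{-2}+\Delta^{-1}\lesssim\sqrt t\,\Delta^{-2}$.
Integrating \eqref{eq:flow} over $[0,t]$ gives a difference
\[
 \prec t\bigl(\sqrt t\,n\varrho^2+\sqrt n\,\varrho\bigr)
 \lesssim n^{3\varepsilon/2-1/6}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Eigenvalues and overlaps in the presence of unitary noise}

\begin{lemma}\label{lem:gauss}
Assume \eqref{eq:standing}. For the matrix $H_t$, the finite-dimensional
distributions of $(F_n,N_n)$ on $\CC_+$ converge to those of $(F,N)$.
\end{lemma}

\begin{proof}
Write $H_t=X+\sqrt t\,U$. We condition on $X$ and work in its eigenbasis, so
that $X=\diag(\mu_k)$. Let $G_X$ be its resolvent and $m_X=\av{G_X}$. Put
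\[
 z_0=E+tm_*,\qquad b_0=\im z_0=n^\varepsilon\Delta,\qquad
 d=\sqrt{t/n}=n^{\varepsilon/2}\Delta,\qquad \ell=n^\delta .
\]
The constant $\delta>0$ is chosen last. The constants $c$ in Steps 1--4 do
not depend on it.

\step{Step 1: Estimates for $X$.}
Apply Lemma~\ref{lem:local} to $X/\sqrt{1-t}$. The resulting approximation
$\widehat m(z)$ of $m_X(z)$ solves
$\widehat m=-1/(z+i\gamma+(1-t)\widehat m)$, and $G_X(z)$ is approximated by
$(A-z-(1-t)\widehat m)^{-1}$. At $z_0$ these are exactly $m_*$ and $M$.
Moreover, $m_*=-E/2+O(\varrho)$, so $z_0/\sqrt{1-t}=E+O(t\varrho)$. As in
\eqref{eq:near}, with high probability,
\begin{equation}\label{eq:X}
 m_X(z)=m_*+O(n^{-c}\varrho),\qquad
 \im(G_X(z))_{vv}=\varrho\,(1+O(n^{-c}))
\end{equation}
whenever $|z-z_0|\le4n^{\varepsilon/2}b_0$ and $\im z\ge n^{\varepsilon/8}\Delta$.

We also have, with high probability,
\begin{equation}\label{eq:Xprime}
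 t|m_X'(z)|\le n^{-c}\quad\text{if }\im z\ge b_0/4\text{ and }
 |\re(z-z_0)|\le10\im z .
\end{equation}
For $\im z\le\frac14$, Cauchy's estimate applied to $m_X-\widehat m$ bounds
the left side by a constant times
$t/\varrho+tn^{-c}(\varrho+\sqrt{\im z})/\im z$, which is polynomially
small. For $\im z\ge\frac14$ it is at most $16t$. From now on we assume
\eqref{eq:X} and \eqref{eq:Xprime}.

\step{Step 2: The eigenvalues.}
By the formula of Br\'ezin and Hikami~\cite{BH} and
Johansson~\cite[Proposition~2.3]{Joh}, the eigenvalues of $X+\sqrt t\,U$ are
determinantal with kernel
\[
 (\lambda,\lambda')\longmapsto\frac{n/t}{(2\pi i)^2}\int dw\oint dz\,
 e^{n[(w-\lambda')^2-(z-\lambda)^2]/(2t)}\,
 \frac{\det(w-X)}{\det(z-X)}\,\frac1{w-z}.
\]
The $z$-contour encircles the $\mu_k$ counterclockwise, and the $w$-contour
is an upward vertical line disjoint from it.

Let $Q(z)=n(z-E)^2/(2t)+\log\det(z-X)$, so that $Q'=d^{-2}(z-E-tm_X)$. The
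map $z\mapsto E+tm_X(z)$ is a contraction on $|z-z_0|\le b_0/2$, and it
moves $z_0$ by $O(n^{-c}b_0)$. Hence $Q$ has a critical point
$z_c=a+ib=z_0+O(n^{-c}b_0)$.

Move the $w$-contour to $\re w=a$. Open the $z$-contour into the rays from
$z_c$ with directions $\pi/8$ and $7\pi/8$, and their conjugates. The
contours now cross, which adds the residue at $z=w$ along the segment
$[\bar z_c,z_c]$. Up to a factor of the form $h(x)/h(y)$, the kernel of the
points $x_j$ becomes
\[
 \frac{\sin((x-y)b/b_0)}{\pi(x-y)}+\frac1{(2\pi i)^2b_0}
 \iint e^{Q(w)-Q(z)+[x(z-a)-y(w-a)]/b_0}\,\frac{dz\,dw}{w-z}.
\]
By \eqref{eq:Xprime}, $Q''=d^{-2}(1+o(1))$ on the upper rays and on the
vertical line above height $b/2$. Also $\re Q(a+i\eta)$ is concave in
$\eta^2$, which controls the part below height $b/2$. Thus, in the upper
half-plane,
\[
 \re(Q(z)-Q(z_c))\ge c|z-z_c|^2/d^2,\qquad
 \re(Q(w)-Q(z_c))\le-c|w-z_c|^2/d^2 .
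\]
The conjugate bounds hold in the lower half-plane. The contours cross
transversally, so the double integral is $O(d)$ when $|x|\le b_0/d$. We
conclude that the kernel is
\begin{equation}\label{eq:sine}
 K_{\sin}(x,y)+O(n^{-c})\qquad(|x|,|y|\le\ell).
\end{equation}

\step{Step 3: The profile of the eigenvectors.}
Let $\mathcal J=\{j:|x_j|\le\ell\}$ and $P=\sum_{j\in\mathcal J}\psi_j\psi_j^*$.
Take $z$ with $|\re z-E|\le\ell\Delta$ and $\im z=\sqrt\ell\,\Delta$. Schur's
formula for the resolvent of $H_t$ reads
\[
 G_{kk}^{-1}=\mu_k-z+\sqrt t\,U_{kk}-t\,y^*G^{(k)}y .
\]
Here $G^{(k)}$ is the resolvent of the minor, and $y$ is an independent
complex Gaussian vector of covariance $I/n$. Concentration of Gaussian
quadratic forms, interlacing and \eqref{eq:near} give
$y^*G^{(k)}y=m_*+o(\varrho)$ with high probability. Also
$\sqrt t\,U_{kk}\prec d$. Hence $G_{kk}^{-1}=\mu_k-z_0+o(b_0)$.

Now use $|\psi_j(k)|^2\le\im z\cdot\im G_{kk}(z)$ at $\re z=E+\Delta x_j$,
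and bound $|\mathcal J|$ by \eqref{eq:near}. For $X$ outside an event of
probability $o(1)$, with conditional probability at least $1-n^{-100}$,
\begin{equation}\label{eq:profile}
 |\mathcal J|\le\ell^2,\qquad |P_{kk'}|^2\le\ell^6p_kp_{k'},\qquad
 \text{where }p_k=\frac{\Delta b_0}{|\mu_k-z_0|^2}\le n^{-\varepsilon}.
\end{equation}

Divide the interval $|\mu-\re z_0|\le n^{\varepsilon/2}b_0$ into
\emph{blocks} $I$ of length $|I|\asymp n^{\varepsilon/4}\Delta$. Stieltjes
inversion of \eqref{eq:X} shows that both $\#\{k:\mu_k\in I\}$ and
$\sum_{\mu_k\in I}n|v_k|^2$ equal $(1+O(n^{-c}))|I|/(\pi\Delta)$. Applying
\eqref{eq:X} at $z_0$ and at $\re z_0+in^{\varepsilon/2}b_0$ gives
\begin{equation}\label{eq:sums}
 \sum_k(1+n|v_k|^2)p_k\lesssim1,\qquad
 \sum_{k\text{ in no block}}(1+n|v_k|^2)p_k\lesssim n^{-\varepsilon/2}.
\end{equation}
In particular, $\max_k(1+n|v_k|^2)p_k\lesssim n^{-\varepsilon/2}$.

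\step{Step 4: The covariance of the overlaps.}
Let $B=\diag(B_k)$, where $B_k=n|v_k|^2-1$. We claim that
\begin{equation}\label{eq:que}
 \EE\|PBP\|_\HS^2=\sum_{k,k'}B_kB_{k'}\,\EE|P_{kk'}|^2\lesssim\ell^6n^{-c}.
\end{equation}
By \eqref{eq:profile} and \eqref{eq:sums}, we may discard the terms with
$k=k'$ and those with an index in no block. Fix blocks $I,I'$, and let
$(k,k')$ and $(l,l')$ be pairs of distinct indices in $I\times I'$. Some
permutation takes the first pair to the second while moving at most four
indices, each within its block. It leaves the law of $U$ unchanged, and it
changes $X$ by $O(n^{\varepsilon/4}\Delta)$ in Hilbert--Schmidt norm.

The law of $X+\sqrt t\,U$ is Gaussian with standard deviation $d$ in each
direction. It therefore changes by
$O(n^{\varepsilon/4}\Delta/d)=O(n^{-\varepsilon/4})$ in total variation. The
$p_k$ within a block are comparable, so \eqref{eq:profile} gives
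\[
 \EE|P_{kk'}|^2-\EE|P_{ll'}|^2\lesssim\ell^6n^{-\varepsilon/4}p_kp_{k'} .
\]
By \eqref{eq:sums}, we may thus replace $\EE|P_{kk'}|^2$ by a constant on
each pair of blocks. Restore the diagonal terms, again at a cost
$O(\ell^6n^{-\varepsilon/2})$. The sum of $B_k$ over a block is $O(n^{-c})$
times the number of its indices. This proves \eqref{eq:que}.

\step{Step 5: The overlaps are Gaussian.}
Conjugation by a diagonal unitary matrix preserves the law of
$X+\sqrt t\,U$. So the joint law of the $x_j$ and $w_j$ is unchanged if we
multiply the coordinates $v_k$ by independent uniform phases $e^{i\phi_k}$.
Conditionally on $H_t$, the vector $(\sqrt n\,\psi_j^*v)_{j\in\mathcal J}$ is
then a sum of independent centered vectors
\[
 y_k=e^{i\phi_k}\sqrt n\,v_k\bigl(\overline{\psi_j(k)}\bigr)_{j\in\mathcal J}.
\]
The sum has covariance $I+PBP$ on the range of $P$, and its pseudo-covariance
is zero. By \eqref{eq:profile} and \eqref{eq:sums},
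$\sum_k\|y_k\|^2\lesssim\ell^3$ and
$\sum_k\|y_k\|^3\lesssim\ell^5n^{-\varepsilon/4}$.

Put $F^{\rm in}(\zeta)=\sum_{j\in\mathcal J}w_j/(x_j-\zeta)$. Let $\Phi$ be
a test function as in Lemma~\ref{lem:compare}, applied to the values of
$F^{\rm in}$ and $N_n$ at finitely many fixed points and at $i\sqrt\ell$. As
a function of $y=\sum_ky_k$, it has second and third derivatives
$O((1+\|y\|)^3)$. Replace the phases by standard complex Gaussian variables,
one at a time. Taylor's formula bounds the total change in $\EE\Phi$ by
$\ell^Cn^{-\varepsilon/4}$. Then interpolate the Gaussian covariance from
$I+PBP$ to $I$, which costs at most $\ell^C\|PBP\|_\HS$. By \eqref{eq:que},
both errors tend to zero if $\delta$ is small. We may therefore replace the
$w_j$ in $F^{\rm in}$ by independent exponential variables $\xi_j$.

\step{Step 6: Remove the cutoffs.}
After this replacement, \eqref{eq:variance} and \eqref{eq:sine} apply. They
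give $F^{\rm in}(i\sqrt\ell)\to i$ in probability. They also show that, for
fixed $\zeta$, the terms with $L<|x_j|\le\ell$ contribute
$O(L^{-1/2})+o(1)$ in $L^2$. Their contribution to $N_n(\zeta)$ has mean
$O(1/L)$. The points in $[-L,L]$ converge to the sine process by
\eqref{eq:sine}.

It remains to treat $|x_j|>\ell$, with the original weights. By
\eqref{eq:near}, $F_n(i\sqrt\ell)$ and $F_n(i\ell)$ tend to $i$ in
probability, and $N_n(i\ell)$ tends to $1$. The far terms contribute
$O(N_n(i\ell)/\ell)$ to $N_n(\zeta)$. They contribute
$O(\im F_n(i\ell)/\sqrt\ell)$ to $F_n(\zeta)-F_n(i\sqrt\ell)$. Hence
\[
 F_n(\zeta)=F^{\rm in}(\zeta)-F^{\rm in}(i\sqrt\ell)+i+o_{\mathbb P}(1),
\]
and the lemma follows on letting $n\to\infty$ and then $L\to\infty$.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Reduction to a scalar equation}\label{sec:reduction}

Assume \eqref{eq:standing}, and let $F_n,N_n$ refer to $H=H_0$. By
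Lemmas~\ref{lem:compare} and~\ref{lem:gauss}, they converge jointly in law
to $F,N$, locally uniformly on $\CC_+$. By Skorokhod's theorem we may assume
almost sure convergence.

Stieltjes inversion shows that the measures $\sum_j\delta_{x_j}$ and
$\sum_jw_j\delta_{x_j}$ converge vaguely to their sine-process counterparts.
The limiting points are distinct and their marks are positive. So, in a
bounded window and for large $n$, the rescaled eigenvalues of $H$ are simple
poles of $F_n$, and their positions and residues converge. After these poles
are subtracted, reflection extends the convergence across the window. Thus
\begin{equation}\label{eq:mero}
 F_n\longrightarrow F\quad\text{locally uniformly on }\CC,
 \text{ as maps to the Riemann sphere.}
\end{equation}

Let $f(z)=G_{\one\one}(z)$ and $f_*=M(E)_{\one\one}$. Then
\[
 F_n(\zeta)=\frac{f(E+\Delta\zeta)-\re f_*}{\im f_*},\qquad
 \det(H+\kappa J-z)=\det(H-z)\,(1+\kappa f(z)).
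\]
For $\kappa\ne0$, the eigenvalues of $H+\kappa J$ in the window are therefore
exactly the solutions of $f=-1/\kappa$, with multiplicities. By
\eqref{eq:rankone}, the points $z_j$ solve
\begin{equation}\label{eq:secular}
 f(z)=is .
\end{equation}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
For fixed bias, $\gamma\asymp n^{-1/2}$ and $\varrho\gtrsim n^{-1/4}$, so
\eqref{eq:standing} holds. Take $\omega=\omega_*(E)$ in \eqref{eq:exact}.
Since $n(1-|q|)\asymp n\gamma\varrho\to\infty$, we have $q^n\to0$ and
$\gamma f_*\to i$. As $\gamma s=\beta$, equation \eqref{eq:secular} becomes
\[
 F_n(\zeta)=\frac{i\beta-\re(\gamma f_*)}{\im(\gamma f_*)}=i\beta+o(1).
\]
By \eqref{eq:mero} and Hurwitz's theorem, its solutions converge to those of
$F=i\beta$. Lemma~\ref{lem:limit}(ii) identifies the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}

\begin{proof}
Put $h=-1/f$ and $h_*=-1/f_*$. By \eqref{eq:exact},
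$h_*=i\gamma(1+q^n)/(1-q^n)$ if $\gamma>0$, and $h_*=\omega/n$ if $\gamma=0$.
In both cases $d_n=\im h_*/(2\varrho)$. For $\gamma>0$ we have
$|1-q^n|\gtrsim\min(1,n\gamma\varrho)$. So, in both cases,
\begin{equation}\label{eq:hsmall}
 s|h_*|\lesssim\beta+\frac1{\sqrt n\,\varrho}\longrightarrow0 .
\end{equation}
The function $\widehat F_n(\zeta)=(h(E+\Delta\zeta)-\re h_*)/\im h_*$ equals
$\mathcal R_n\circ F_n$, where $\mathcal R_n$ is a deterministic M\"obius
automorphism of $\CC_+$ fixing $i$. These automorphisms form a compact
group, so we may pass to a subsequence along which they converge. By
\eqref{eq:mero} and Lemma~\ref{lem:limit}(i), $\widehat F_n$ converges to a
function with the law of $F$. Its real poles $\hat x_j$ and their weights
$\hat w_j>0$ thus converge to a marked sine process.

Let $\epsilon_n=s\im h_*$. By \eqref{eq:hsmall}, $\epsilon_n\to0$, and
\eqref{eq:secular} becomes
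\[
 \widehat F_n(\zeta)=\frac{i/s-\re h_*}{\im h_*}=\frac{i+o(1)}{\epsilon_n}.
\]
By Hurwitz's theorem, in a bounded window there is exactly one solution near
each pole and there are no others. Near $\hat x_j$ we have
$\widehat F_n=\hat w_j/(\hat x_j-\zeta)+O(1)$. The solution is therefore
\[
 \zeta_j=\hat x_j+\epsilon_n\hat w_j\,(i+o(1)).
\]
Since $s^2/n\to1$, we obtain
$\re\lambda_j+\frac12=\frac s2\Delta\im\zeta_j=d_n\hat w_j(1+o(1))$. The
limit does not depend on the subsequence.
\end{proof}

\section{Special cases and interpretation}

\subsection{How the distance from the line depends on the bias}

Fix $E=2\cos\vartheta$, where $0<\vartheta<\pi$ and $\vartheta\ne\pi/2$. The
table gives the mean of the limiting law of the distance, expressed on the
original scale to leading order. The first three rows evaluate $d_n$, and
the last uses \eqref{eq:meanheight}.
\begin{center}
\begin{tabular}{ll}
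\toprule
Bias & Distance $\re\lambda+\frac12$\\
\midrule
$\sqrt n\,\beta\to0$ & $\dfrac1{2n}$\\[8pt]
$\sqrt n\,\beta\to b\in(0,\infty)$ &
$\dfrac b{2n\sin\vartheta}\cdot
 \dfrac{\sinh(2b\sin\vartheta)}{\cosh(2b\sin\vartheta)-\cos(2b\cos\vartheta)}$\\[10pt]
$\sqrt n\,\beta\to\infty$, $\beta\to0$ & $\dfrac\beta{2\sqrt n\sin\vartheta}$\\[10pt]
$\beta\in(0,1)$ fixed &
$\dfrac{\sqrt{1-\beta^2}}{4\sqrt n\sin\vartheta}\log\dfrac{p'}{1-p'}$\\
\bottomrule
\end{tabular}
\end{center}
These are means of limit laws. They do not give the average over the whole
spectrum, which equals $\frac12$ because $\Tr T=0$.

\subsection{The Hermitian adjacency matrix}

The Hermitian matrix studied in~\cite{Mohar} is
$\widehat H=\frac12(J-I)+\frac{i\sqrt3}2(T-T^\tp)$.

\begin{corollary}
Under the hypotheses of either theorem, the eigenvalues of
\[
 \Delta^{-1}\Bigl(\frac{2\widehat H+I}{\sqrt3\,s}-EI\Bigr)
\]
converge to the sine process. In particular, for a fixed bias the statistics
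at the semicircle edges are sine statistics and not Tracy--Widom statistics.
\end{corollary}

\begin{proof}
We have $(2\widehat H+I)/(\sqrt3s)=H+J/(\sqrt3s)$. By
Section~\ref{sec:reduction}, the rescaled eigenvalues solve $F_n=c_n$ for a
real deterministic $c_n$. Along a subsequence, $c_n$ converges in
$\RR\cup\{\infty\}$. By Lemma~\ref{lem:limit}(i), every such level set of
$F$ has the law of the set of its poles.
\end{proof}

\subsection{Further questions}

Our theorems do not cover $E=0$, that is, the eigenvalues of $T$ near the
real axis. There \eqref{eq:skew} gives no gain, and we expect a different
limit, with real eigenvalues. We also do not treat $|E|>2$, the edge when
$\beta\le n^{-1/6+o(1)}$, or almost transitive tournaments with $p'\to1$.

\subsection{The distance of a typical eigenvalue}

We end with a global consequence, which concerns an eigenvalue chosen
uniformly from the spectrum of the random tournament.

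\begin{corollary}
Let $p'$ be fixed, let $j$ be uniform on $[n]$, and let $\mathcal E$ have
the semicircle law on $[-2,2]$.
\begin{enumerate}
\item If $p'=\frac12$, then
$\bigl(2\im\lambda_j/\sqrt n,\ 2n(\re\lambda_j+\frac12)\bigr)$ converges in
distribution to $(\mathcal E,\xi)$, where $\xi$ is an independent
exponential variable of mean one.
\item If $\frac12<p'<1$, then, with $Y_\beta$ independent of $\mathcal E$,
\[
 \Bigl(\frac{2\im\lambda_j}s,\ \frac{2n}s\bigl(\re\lambda_j+\tfrac12\bigr)\Bigr)
 \longrightarrow\Bigl(\mathcal E,\ \frac{2Y_\beta}{\sqrt{4-\mathcal E^2}}\Bigr)
 \quad\text{in distribution.}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (ii) the pair is $(\re z_j,n\im z_j)$. Let $\phi\ge0$ and $\chi\ge0$ be
continuous and compactly supported, with $\int\chi=1$. Then
\[
 \frac1n\EE\sum_j\phi(\re z_j,n\im z_j)
 =\int\EE\sum_j\phi(\re z_j,n\im z_j)\,\chi\bigl(n(\re z_j-E)\bigr)\,dE .
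\]
For $0<|E|<2$, Theorem~\ref{thm:fixed} gives the limit in distribution of
the inner sum. The mean of that limit is
$(\varrho/\pi)\,\EE\phi(E,Y_\beta/\varrho)$, where
$\varrho=\frac12\sqrt{4-E^2}$. By Fatou's lemma, the lower limit of the left
side is at least the integral of $\phi$ against the claimed law. That law
has total mass one, so weak convergence follows. Part (i) follows in the
same way from Theorem~\ref{thm:small}.
\end{proof}

\end{document}
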